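# A Short Proof That Polarization Fails on the Binary Erasure Channel Under I.I.D. Decoder Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract**—Successive cancellation decoding of polar codes for the binary erasure channel is considered when each message computed by the decoder is erased independently with a fixed probability $\delta>0$. Balatsoukas-Stimming and Burg showed that the erasure probability of a random synthetic channel then converges almost surely to $1$. Their argument relies on the martingale convergence theorem. In this paper, the result is proved in a few lines and without martingales, by summing a single geometric series. The same method also gives their polarization result for a decoder in which only a fixed number of initial levels are faulty.

**Index Terms**—Polar codes, faulty decoding, successive cancellation, almost sure convergence.

## I. Introduction

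A channel decoder built from very small transistors, or operated at a very low voltage, may corrupt the messages that it computes. It is therefore natural to ask which guarantees of coding theory survive when the decoder is itself noisy. For iterative decoding of LDPC codes, this question was taken up by Varshney [1].

Polar codes [2] achieve the capacity of the binary erasure channel (BEC) under fault-free successive cancellation (SC) decoding. Balatsoukas-Stimming and Burg [3] studied an SC decoder whose messages are erased independently with a fixed probability $\delta>0$. They observed that no synthetic channel can become noiseless, but left the limit of the polarization process unidentified. In [4, Proposition 3], they proved that the erasure probability converges almost surely to $1$. That proof, which is the only one known to us, obtains a limit from the martingale convergence theorem and then identifies it by means of the expectation of the process.

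For fault-free decoding, analyses of polarization that avoid martingale convergence were given by Guruswami and Xia [5], Alsan and Telatar [6], and Dumer [7]. Geometrically decaying expectations are a standard tool in work on the speed of polarization [5], [8], and the resulting bounds are summed over the levels in, e.g., [9]. Our argument is in the same spirit.

*Contribution:* We give a short, self-contained proof of [4, Proposition 3] for every BEC and every $\delta\in(0,1]$. The idea is to add up the capacities of all the channels visited by the polarization process. This total has a finite mean, so its terms tend to zero almost surely. The mean of each individual term already appears in [4, Proposition 2] and is rederived here in one line. The summation principle is a textbook one [10, Section 6.5]. What we add is the observation that these two facts suffice, so that the rest of the original argument can be dropped. We also give direct proofs of two companion results of [4]: the frame erasure rate (FER) of the unprotected decoder tends to $1$ at every positive rate, and polarization is restored if only a fixed number of initial levels are faulty.

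*Outline:* Section II recalls SC decoding for the BEC. Section III describes the fault model and contains the main proof. Sections IV and V treat the FER and the partially protected decoder, respectively, and Section VI gives our conclusions.

*Notation:* As in [4], $\overline{X}$ stands for $1-X$. A BEC with erasure probability $p\in[0,1]$ is written BEC$(p)$, and its capacity is $\overline{p}$. We abbreviate "almost surely" to a.s. and we set $0^0=1$.

## II. Polar Codes

A polar code of length $N=2^n$ has one *synthetic channel* for each string $\mathbf{b}=(b_1,\dots,b_n)\in\{+,-\}^n$. The channels in an information set $\mathcal{A}_n$ carry data, and the inputs of the others are known to the receiver. The code rate is $|\mathcal{A}_n|/N$.

The SC decoder estimates the input of channel $\mathbf{b}$ on a full binary tree, whose leaves at level $0$ hold the $N$ outputs of a BEC$(p)$. Each node at level $s=1,\dots,n$ combines two messages from level $s-1$. If $b_s=+$, the result is an erasure exactly when both inputs are erased. If $b_s=-$, it is an erasure exactly when at least one input is erased. As usual, the synthetic channels are defined with all earlier bits known. The frame is erased if the root message is an erasure for some $\mathbf{b}\in\mathcal{A}_n$.

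## III. Faulty SC Decoding of Polar Codes

### A. Fault Model

We use the model of [4]. Every message computed at levels $1,\dots,n$ is hit by a fault with probability $\delta$, in which case it is replaced by an erasure. The faults are independent of each other and of the channel. The partial sums of earlier decisions are stored without faults.

### B. Erasure Probability of the Synthetic Channels

Whether the two inputs of a node are erased is determined by disjoint sets of channel erasures and faults, so these two events are independent. If each has probability $\epsilon$, the output of a $+$ or $-$ node is erased with probability

$$
T_\delta^{+}(\epsilon)=\delta+\overline{\delta}\,\epsilon^2
\qquad\text{or}\qquad
T_\delta^{-}(\epsilon)=\delta+\overline{\delta}\,(2\epsilon-\epsilon^2), \tag{1}
$$

respectively. Let $B_1,B_2,\dots$ be independent and uniform on $\{+,-\}$. The faulty polarization process of [4] is

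$$
\epsilon_{0,\delta}=p,\qquad \epsilon_{s,\delta}=T_\delta^{B_s}(\epsilon_{s-1,\delta}),\quad s\ge1. \tag{2}
$$

Thus $\epsilon_{s,\delta}$ is the erasure probability of a uniformly chosen synthetic channel after $s$ steps, and $1-\epsilon_{s,\delta}$ is its capacity.

### C. Failure of Polarization

Both maps in (1) send $[0,1]$ into $[\delta,1]$. Hence, for $\delta>0$, no realization of (2) tends to $0$, as noted in [3, Theorem 1] and [4, Property 3]. The main result identifies the limit.

**Proposition 1.** *For every $p\in[0,1]$ and every $\delta\in(0,1]$, the process (2) satisfies $\epsilon_{s,\delta}\to1$ a.s.*

*Proof:* The squares in (1) cancel on averaging, so that

$$
1-\tfrac12\left(T_\delta^{+}(\epsilon)+T_\delta^{-}(\epsilon)\right)=(1-\delta)(1-\epsilon). \tag{3}
$$

Each step of (2) therefore multiplies $\mathbb{E}[1-\epsilon_{s,\delta}]$ by $1-\delta$. Since a series of nonnegative terms can be averaged term by term,

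$$
\mathbb{E}\left[\sum_{s=0}^{\infty}(1-\epsilon_{s,\delta})\right]
=\sum_{s=0}^{\infty}(1-p)(1-\delta)^s=\frac{1-p}{\delta}<\infty. \tag{4}
$$

The series inside the expectation is thus finite a.s., and the terms of a convergent series tend to $0$. ∎

*Remark:* The proof in [4] has four steps. It verifies that (2) is a submartingale, solves a recursion for the mean, applies the martingale convergence theorem, and matches the a.s. limit with the $L^1$ limit through convergence in probability. The convergence theorem is needed there because the mean capacities are only used through the fact that they tend to zero. Once their summability is used, only the computation of the mean remains. The interchange in (4) is monotone convergence, which the usual proof of the martingale convergence theorem also requires [10, Chapter 11]. No new tool has therefore replaced the ones removed.

### D. Further Properties

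The following properties complement Proposition 1 and are not needed for it. Their proofs are given in the Appendix. First, the tail of the series (4) gives an explicit bound that covers all later levels at once.

**Property 1.** *For $p\in[0,1]$, $\delta\in(0,1]$, $\eta\in[0,1)$, and $s\ge0$,*

$$
\mathbb{P}\left[\epsilon_{t,\delta}\le\eta\ \text{ for some } t\ge s\right]\le\frac{(1-p)(1-\delta)^s}{\delta(1-\eta)}.
$$

Second, almost sure convergence cannot in general be improved to convergence of every realization.

**Property 2.** *If $p<1$ and $0<\delta<1/2$, the realization of (2) with $B_s=+$ for all $s$ stays bounded away from $1$.*

Third, the argument extends beyond the BEC. Let $I(V)$ be the symmetric capacity of a channel $V$, and let $V^+$ and $V^-$ be its two polar transforms [2].

**Property 3.** *Let $W_0$ be a binary-input discrete memoryless channel and let $\delta\in(0,1]$. Obtain $W_s$ from $W_{s-1}^{B_s}$ by replacing its output, independently and with probability $\delta$, with a new erasure symbol. Then $I(W_s)\to0$ a.s.*

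## IV. Frame Erasure Rate of the Faulty Decoder

Let $P_e(\mathcal{A}_n)$ denote the FER. In [4, Section IV], the a.s. convergence of (2) is used to deduce that $P_e(\mathcal{A}_n)\to1$ at every positive rate. This conclusion can be read off from the faults at the root alone.

**Proposition 2.** *Under the model of Section III-A, for every $n\ge1$ and every information set $\mathcal{A}_n$,*

$$
P_e(\mathcal{A}_n)\ge1-(1-\delta)^{|\mathcal{A}_n|}.
$$

*In particular, for fixed $\delta>0$, we have $P_e(\mathcal{A}_n)\to1$ whenever $|\mathcal{A}_n|\to\infty$.*

*Proof:* The frame is recovered only if the root message of every information bit escapes a fault. These are $|\mathcal{A}_n|$ independent events, each of probability $1-\delta$. ∎

## V. Unequal Error Protection

Suppose now that faults occur only at levels $1,\dots,n_{\mathrm u}$, where $n_{\mathrm u}$ is fixed, and that all later levels are protected. The process becomes

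$$
\epsilon_0=p,\qquad
\epsilon_s=\begin{cases}T_\delta^{B_s}(\epsilon_{s-1}), & 1\le s\le n_{\mathrm u},\\[2pt] T_0^{B_s}(\epsilon_{s-1}), & s>n_{\mathrm u}.\end{cases} \tag{5}
$$

The next result is [4, Proposition 5], where it is proved by appeal to the martingale argument of [2]. We again sum a geometric series instead. The contraction inequality (6) below is well known from work on the speed of polarization (see, e.g., [5], [8]), and we include its proof.

**Proposition 3.** *For $p,\delta\in[0,1]$ and a fixed integer $n_{\mathrm u}\ge0$, the process (5) converges a.s. to a random variable $\epsilon_\infty\in\{0,1\}$ with*

$$
\mathbb{P}[\epsilon_\infty=0]=(1-p)(1-\delta)^{n_{\mathrm u}}.
$$

*The rate loss relative to capacity is thus $(1-p)\left(1-(1-\delta)^{n_{\mathrm u}}\right)$.*

*Proof:* Let $g(\epsilon)=\sqrt{\epsilon(1-\epsilon)}$. Then

$$
g\left(T_0^+(\epsilon)\right)+g\left(T_0^-(\epsilon)\right)
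=g(\epsilon)\left(\sqrt{\epsilon}\sqrt{1+\epsilon}+\sqrt{1-\epsilon}\sqrt{2-\epsilon}\right)
\le\sqrt3\,g(\epsilon) \tag{6}
$$

by the Cauchy–Schwarz inequality. Hence $\mathbb{E}[g(\epsilon_{s+1})]\le\frac{\sqrt3}{2}\mathbb{E}[g(\epsilon_s)]$ for $s\ge n_{\mathrm u}$. As in (4), the series $\sum_s g(\epsilon_s)$ has a finite mean and is finite a.s.

For $s\ge n_{\mathrm u}$ we have $|\epsilon_{s+1}-\epsilon_s|=\epsilon_s(1-\epsilon_s)\le g(\epsilon_s)$. The increments are therefore absolutely summable a.s., and $\epsilon_s$ converges. Since $g(\epsilon_s)\to0$, the limit is $0$ or $1$.

By (3), each faulty step multiplies the mean capacity by $1-\delta$, and each protected step preserves it. Bounded convergence now gives

$$
\mathbb{P}[\epsilon_\infty=0]=\mathbb{E}[1-\epsilon_\infty]=\lim_{s\to\infty}\mathbb{E}[1-\epsilon_s]=(1-p)(1-\delta)^{n_{\mathrm u}}.
$$

∎

## VI. Conclusion

When an SC decoder for the BEC$(p)$ erases its messages independently with probability $\delta>0$, the capacities along the polarization process have an expected total of $(1-p)/\delta$. This single identity proves the theorem of Balatsoukas-Stimming and Burg that almost all synthetic channels become useless. Summing a different function of the erasure probability proves their polarization result for a fixed number of faulty initial levels. Neither proof uses martingale theory.

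## Appendix: Proofs of Properties 1–3

*Proof of Property 1:* On the event in question, $\sum_{t\ge s}(1-\epsilon_{t,\delta})\ge1-\eta$. As in (4), this sum has mean $(1-p)(1-\delta)^s/\delta$. The bound follows from Markov's inequality. ∎

*Proof of Property 2:* Let $c=\max\{p,\ \delta/\overline{\delta}\}$, so that $c<1$. We have

$$
T_\delta^+(c)-c=(1-c)\left(\delta-\overline{\delta}\,c\right)\le0.
$$

Since $T_\delta^+$ is increasing, it maps $[0,c]$ into itself. This interval contains the starting value $p$. ∎

*Proof of Property 3:* Every binary-input discrete memoryless channel $V$ satisfies $I(V^+)+I(V^-)=2I(V)$ [2, Proposition 4]. Erasing the output independently with probability $\delta$ multiplies the mutual information by $1-\delta$. Hence $\mathbb{E}[I(W_s)]=(1-\delta)^sI(W_0)$, and $\sum_{s\ge0} I(W_s)$ has the finite mean $I(W_0)/\delta$. Its terms therefore tend to $0$ a.s. ∎
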